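\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{\bf Kahane--Peyri\`ere-Type Theorem and Kesten--Stigum-Type Theorem for a Stochastic Evolution Delay Equation with Strong Quadratic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the long-time behaviour of the Dirichlet heat equation on an interval with cubic damping, a reaction term of at most quadratic growth, and delayed noise $c\,u^2(t-\tau)\,dB(t)$, for $c^2>18$ and every $\tau>0$. The accumulated quartic energy, divided by $(c^2/2)^{t/\tau}$, almost surely approaches a random periodic function, which is positive with positive probability for every nonzero initial datum. At almost every point of the interval, the limiting energy profile is a H\"older continuous singular function of time. If the reaction term vanishes to second order at the origin, then almost every path either grows at this exact rate or decays exponentially. If it does not vanish at the origin, almost every path grows at this rate. For large $c$, the integer moments of the energy density grow, to leading order, like those of a Mandelbrot cascade with Gamma weights.
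\end{abstract}

\section{Introduction}

Reaction--diffusion models whose fluctuations depend on an earlier state lead to stochastic evolution delay equations, often with polynomial coefficients. Bao, Mao and Yuan \cite{BMY} studied existence and stability for such equations by means of Lyapunov functions. Their Example 3.1 is the case $f(u,v)=v^2$, $c=1$ of
\begin{equation}\label{eq}
\begin{cases}
du=[u_{xx}-u^3+f(u,u_\tau)]\,dt+c\,u_\tau^2\,dB(t), & t\ge0,\ x\in(0,\pi),\\
u(t,0)=u(t,\pi)=0,\qquad u=\psi\ \text{ for } t\in[-\tau,0],
\end{cases}
\end{equation}
where $u_\tau(t,x)=u(t-\tau,x)$, $\tau>0$, and $B$ is a real Brownian motion. When $f=0$, the drift of $\|u\|_2^2$ is
\[
-2\|u_x\|_2^2-2\|u\|_4^4+c^2\|u_\tau\|_4^4 .
\]
A Khasminskii-type condition for global existence tolerates any coefficient in the last term. The stability conditions of \cite{BMY} need the damping to dominate that term, which it no longer does when $c^2>2$. We ask what the global solutions look like when the noise is strong.

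In finite dimensions, conditions of this kind go back to Mao \cite{M02} and Mao and Rassias \cite{MR}; see Hu, Mao and Mao \cite{HMM} for later criteria for boundedness and stability. Es-Sarhir, Scheutzow and van Gaans \cite{ESG} showed that superlinear damping yields an invariant measure for a Lipschitz delayed diffusion coefficient, whatever its Lipschitz constant. Butkovsky and Scheutzow \cite{BS} gave further criteria, and examples in which a delayed drift destroys the invariant measure. Recently Wang, Sun, Zhou and Mao \cite{WSZM} treated superlinear equations outside the Khasminskii-type framework, and obtained exponential stability with high probability for small delays.

Exact growth rates have been studied for linear equations. Mohammed and Scheutzow \cite{MS} bounded the almost sure rate of $dX=\sigma X(t-1)\,dB$, and Scheutzow \cite{S} proved for $\sigma=1$ that it exists, expressing it through an invariant measure on a sphere. Appleby, Mao and Riedle \cite{AMR} characterized mean square behaviour by a renewal equation. We are not aware of earlier work giving pathwise asymptotics for the growing solutions of an equation such as \eqref{eq}, even without the Laplacian.

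Put $m=c^2/2$. Assuming that $m>9$ and that $f$ is locally Lipschitz with at most quadratic growth, we shall prove that
\[
\int_0^t\|u(s)\|_4^4\,ds=m^{t/\tau}\big(\Pi(t)+o(1)\big)\qquad\text{a.s.},
\]
where $\Pi$ is a random continuous $\tau$-periodic function. The event $\{\Pi>0\}$ has positive probability for every nonzero initial datum, and off this event the energy of the last delay period tends to zero in probability. In particular there is no nonzero stationary solution. Moreover, the densities $m^{-n}u^4(t+n\tau,x)$ converge to a random measure which is singular with respect to Lebesgue measure.

The following heuristic explains these results. If $u_\tau=v$ is large and frozen, the equation $du=-u^3dt+cv^2dB$ relaxes quickly to an equilibrium in which $u^4=m\xi v^4$, where $\xi$ has the Gamma law of shape $1/4$ and mean one. Each delay period thus multiplies the energy density by a new random factor, which oscillates faster than the previous one. This resembles the Mandelbrot cascades analyzed by Kahane and Peyri\`ere \cite{KP}. The absence of intermediate growth rates resembles the theorem of Kesten and Stigum \cite{KS} on branching processes. Our theorems are named after these analogies but do not follow from them: \eqref{eq} has no branching property, and the Laplacian can remove almost all the energy of a large state. Unlike the classical criteria, our condition $c^2>18$ is only sufficient, and we make no claim for $c^2\le18$.

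Section 2 contains the framework and local estimates which are uniform under parabolic scaling. In Section 3 we construct the limit profile and prove that it is nontrivial and singular. Section 4 establishes the alternative between decay and exact growth, gives two examples, and ends with the growth of higher moments.

\section{Preliminaries}

Let $\cO=(0,\pi)$ and $V=H_0^1(\cO)$, and let $\|\cdot\|_q$ be the $L^q$ norm in the space variable. For $v\in V$,
\begin{equation}\label{sob}
\|v\|_\infty^2\le\|v\|_2\|v_x\|_2,\qquad \|v\|_2\le\|v_x\|_2 .
\end{equation}
The first inequality holds on every interval. The Brownian motion $B$ is given on a space $(\Omega,\cF,\{\cF_t\},P)$ satisfying the usual conditions. The following assumptions are in force throughout.

\begin{assumption}\label{as1}
The function $f:\R^2\to\R$ is locally Lipschitz and $|f(u,v)|\le K(1+u^2+v^2)$. The initial datum $\psi$ is a bounded $\cF_0$-measurable random variable in $C([-\tau,0];V)$.
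\end{assumption}

\begin{assumption}\label{as2}
$\tau>0$ and $m:=c^2/2>9$.
\end{assumption}

We write
\[
\lambda=3m^{3/2},\qquad \kappa=\lambda^{1/2}/m=(9/m)^{1/4}<1 .
\]
We shall use L\'evy's law, $P(\Xi\mid\cF_t)\to1_\Xi$ a.s. for $\Xi\in\cF_\infty$, and the following It\^o formula \cite[Theorem 4.2.5]{PR}.

\begin{theorem}\label{ito}
Let $\mathcal V\subset\mathcal H\subset\mathcal V^*$ be a Gelfand triple of separable Hilbert spaces. Suppose that $dX=a\,dt+b\,dB$ in $\mathcal V^*$, that $X(0)\in L^2(\Omega;\mathcal H)$, and that $X,a,b$ are progressively measurable and square integrable on $[0,T]\times\Omega$ with values in $\mathcal V,\mathcal V^*,\mathcal H$. Then $X$ is continuous in $\mathcal H$ and
\[
d\|X\|_{\mathcal H}^2=(2a(X)+\|b\|_{\mathcal H}^2)\,dt+2(X,b)_{\mathcal H}\,dB .
\]
\end{theorem}

Pointwise powers are not locally Lipschitz on $L^2(\cO)$, so we verify existence directly instead of quoting \cite{BMY}.

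\begin{lemma}\label{exist}
Equation \eqref{eq} has a unique solution with paths in $C([-\tau,\infty);V)\cap L^2_{\rm loc}([0,\infty);H^2(\cO))$. For each $T$, all moments of $\sup_{t\le T}\|u_x\|_2^2+\int_0^T\|u_{xx}\|_2^2dt$ are finite.
\end{lemma}

\begin{proof}
On $[0,\tau]$ the process $u_\tau^2$ is given, and it is continuous in $V$ by \eqref{sob}. Let $dz=z_{xx}dt+cu_\tau^2dB$ and $z(0)=0$. Theorem \ref{ito} for the triple $H^2\cap V\subset V\subset L^2$, together with the Burkholder--Davis--Gundy (BDG) inequality, gives the stated regularity and moments for $z$. The function $w=u-z$ must solve the pathwise equation
\[
w_t=w_{xx}-(w+z)^3+f(w+z,u_\tau),
\]
which has a unique local solution in $V$. Its reaction term has the sign of $-w$ when $|w|\ge C(1+\sup|z|+\sup|\psi|)$. By the maximum principle, $|w|$ never exceeds this bound. The energy estimate for $\|w_x\|_2^2$ now gives existence on $[0,\tau]$ and the required moments. Only the moments of $\psi$ were used, so the argument can be repeated on successive intervals.
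\end{proof}

Since \eqref{eq} holds in $L^2(\cO)$, the process $u(\cdot,x)$ is a real It\^o process for almost every $x$. We may therefore apply the scalar It\^o formula and then integrate in $x$. Lemma \ref{exist} justifies this, and shows that the stochastic integrals below are martingales.

\begin{definition}
A \emph{cell} is a set $Q=Q(t_0,x_0,r)=\{|t-t_0|\le r^2,\ |x-x_0|\le r\}$. We write $r_Q=r$ and $\widehat Q=Q(t_0,x_0,2r)$, and $Q+t$ denotes the translate in time. The cell is \emph{admissible} if
\[
r\le r_0:=1\wedge\sqrt{\tau/20}\quad\text{and}\quad T_Q:=t_0+\tau-4r^2\ge0 .
\]
In integrals over cells we set $u=0$ outside $\cO$.
\end{definition}

For an admissible cell, $n\ge0$, $|s|\le4$ and $y\in\cO'=(\cO-x_0)/r$, put
\[
u_n(s,y)=r\,u(t_0+n\tau+r^2s,\ x_0+ry).
\]
With $B_n(s)=r^{-1}[B(t_0+n\tau+r^2s)-B(t_0+n\tau-4r^2)]$ we have, for $n\ge1$,
\begin{equation}\label{loc}
du_n=[u_{n,yy}-u_n^3+g_n]\,ds+c\,u_{n-1}^2\,dB_n,\qquad |g_n|\le K(1+u_n^2+u_{n-1}^2).
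\end{equation}
The time windows belonging to different $n$ are disjoint. Hence the whole of $u_{n-1}$ is known when the window of $u_n$ opens.

Fix a smooth function $0\le\zeta\le1$ with compact support in $(-4,4)\times(-2,2)$ and equal to one on $[-1,1]^2$. Put $\phi=\zeta^{12}$, so that $|\phi_s|+|\phi_{yy}|+\phi_y^2/\phi\le C\zeta^{10}$. With $\iint$ denoting integration over $[-4,4]\times\cO'$, write $\av{h}=E\iint\phi h$ and
\[
A_n=\av{u_n^4},\quad D_n=\av{u_{n,y}^2},\quad F_n=\av{u_n^6},\quad G_n=\av{u_n^2u_{n,y}^2},\quad J_n=\av{u_{n,yy}^2}.
\]

It is well known that superlinear damping gives local bounds which do not depend on boundary data; see, for example, \cite{MW}. Here we also need the leading constants. In the next two lemmas, $C$ depends only on $m$ and $K$. The proofs use only the equation, the measurability just noted, and finiteness of moments. They therefore remain valid under $P(\cdot\mid\Gamma)$ for $\Gamma\in\cF_{T_Q}$. We allow an extra drift, which will later come from a change of measure.

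\begin{lemma}\label{step}
Suppose that $u_n$ satisfies \eqref{loc} with the additional drift $\Lambda u_{n-1}^2$, where $\Lambda\ge0$ is a constant. Then
\begin{align}
|A_n+D_n-mA_{n-1}|&\le C(1+A_n+A_{n-1})^{3/4}+C\Lambda A_n^{1/4}A_{n-1}^{1/2},\label{A}\\
D_n&\le C(A_n^{1/4}J_n^{1/2}+A_n^{1/2}),\label{D}\\
G_n+\tfrac16J_n&\le\tfrac43mG_{n-1}+C(1+A_n+A_{n-1})+\Lambda(D_nG_{n-1})^{1/2},\label{G}\\
F_n+3G_n&\le\lambda F_{n-1}+C(1+\Lambda)(1+F_n+F_{n-1})^{5/6}.\label{F}
\end{align}
\end{lemma}

\begin{proof}
Write $u=u_n$, $g=g_n$, $Y=u_{n-1}^2$ and $h=g+\Lambda Y$. The It\^o formula for $\frac12\int\phi u^2dy$ gives
\begin{equation}\label{energy}
\iint\phi(u^4+u_y^2)=m\iint\phi Y^2+\iint\big[\tfrac12(\phi_s+\phi_{yy})u^2+\phi uh\big]+c\int_{-4}^4\Big(\int\phi uY\,dy\Big)dB_n .
\end{equation}
Since $\zeta^8u^2\le(\phi u^4)^{1/2}$ and $|ug|\le C(1+u^4+Y^2)^{3/4}$, H\"older's inequality yields \eqref{A}. Integration by parts gives
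\begin{equation}\label{interp}
E\iint\zeta^{10}u_y^2=E\iint\big[\tfrac12(\zeta^{10})_{yy}u^2-\zeta^{10}uu_{yy}\big]\le C(A_n^{1/2}+A_n^{1/4}J_n^{1/2}),
\end{equation}
which implies \eqref{D}.

Next apply Theorem \ref{ito} to $\zeta^6u_y$, with $\mathcal V=H^1(\cO')$ and $\mathcal H=L^2(\cO')$. There are no boundary terms, because $u$ and $Y$ vanish on $\partial\cO'$, and so $\int u_y\eta=-\int u\eta_y$ for every $\eta\in H^1(\cO')$. We obtain
\[
3G_n=E\iint\big[\tfrac12\phi_su_y^2-(\phi u_y)_y(u_{yy}+g)\big]+\Lambda\av{u_yY_y}+m\av{Y_y^2}.
\]
Here $\av{Y_y^2}=4G_{n-1}$, and the expression in square brackets is at most
\[
-\tfrac34\phi u_{yy}^2+C\phi g^2+C\zeta^{10}u_y^2 .
\]
By \eqref{interp}, the last term contributes at most $\frac14J_n+CA_n^{1/2}$. This proves \eqref{G}.

Finally, let $\mathcal E$ denote a sufficiently large multiple of $(1+\Lambda)(1+F_n+F_{n-1})^{5/6}$. The It\^o formula for $\frac14\int\phi u^4dy$ gives
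\begin{equation}\label{F1}
F_n+3G_n=3m\av{u^2Y^2}+\tfrac14E\iint(\phi_s+\phi_{yy})u^4+\av{u^3h}\le3m\av{u^2Y^2}+\mathcal E .
\end{equation}
Let $\mathcal G=\cF_{t_0+n\tau-4r^2}$ and $v=E[u^2\mid\mathcal G]$. As $Y$ is $\mathcal G$-measurable, $\av{u^2Y^2}=\av{vY^2}$. By Lemma \ref{exist} and the It\^o formula, $v$ vanishes on $\partial\cO'$, its derivatives $v_s,v_{yy}$ are square integrable, and
\[
v_s=v_{yy}-2E[u_y^2+u^4-uh\mid\mathcal G]+2mY^2\le v_{yy}-2v^2+2mY^2+2E[|uh|\mid\mathcal G].
\]
Multiply by $\phi v/2$ and integrate. Since $\av{v^3}\le F_n$, H\"older's inequality gives
\[
\av{v^3}\le m\av{vY^2}+\tfrac14E\iint(\phi_s+\phi_{yy})v^2+\av{v|uh|}\le m\av{vY^2}+\mathcal E .
\]
On the other hand, $mvY^2\le\frac13v^3+\frac23m^{3/2}Y^3$ by Young's inequality. Together these show that $m\av{vY^2}\le m^{3/2}F_{n-1}+\mathcal E/2$. Substitution in \eqref{F1} proves \eqref{F}.
\end{proof}

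\begin{lemma}\label{iter}
If there is no additional drift in the steps $n>k$, then for $j\ge1$
\[
A_{k+j}\le Cm^j(1+A_k),\quad F_{k+j}\le C\lambda^j(1+F_k),\quad J_{k+j}\le C(4m/3)^j(1+A_k+G_k).
\]
\end{lemma}

\begin{proof}
Suppose that finite numbers $a_n\ge0$ satisfy $a_n\le\gamma a_{n-1}+C(1+a_n+a_{n-1})^\theta$, where $0<\theta<1<\gamma$. Young's inequality gives $a_n\le C(1+a_{n-1})$, and hence $a_n\le\gamma a_{n-1}+C_1(1+a_{n-1})^\theta$. Thus $1+a_n\le b_n$, where $b_0=1+a_0$ and $b_n=\gamma b_{n-1}+C_1b_{n-1}^\theta$. Since $b_n\ge\gamma^n$,
\[
b_n\le\gamma^nb_0\prod_{i\ge0}\big(1+C_1\gamma^{-(1-\theta)i}\big)\le C\gamma^nb_0 .
\]
Applied to \eqref{A} and \eqref{F}, this gives the first two bounds. The third follows by iterating \eqref{G} and using the first.
\end{proof}

Cover $[0,\tau]\times\cO$ by finitely many admissible cells. Lemmas \ref{exist} and \ref{iter} then give, with $C$ now depending also on $\psi$ and $\tau$,
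\begin{equation}\label{global}
E\int_{-\tau}^{n\tau}\|u\|_4^4dt\le Cm^n,\quad E\int_{-\tau}^{n\tau}\|u\|_6^6dt\le C\lambda^n,\quad E\int_0^{n\tau}\|u_{xx}\|_2^2dt\le C(4m/3)^n .
\end{equation}

\section{Kahane--Peyri\`ere-Type Theorem}

In this section we study the energy accumulated at the point $x$, and its normalization,
\[
S(t,x)=\int_{-\tau}^tu^4(s,x)\,ds,\qquad \Sigma_n(t,x)=m^{-n}S(t+n\tau,x).
\]

\begin{theorem}\label{profile}
Let Assumptions \ref{as1} and \ref{as2} hold. There is a random field $\Sigma\ge0$ on $\R\times\cO$ with the following properties.
\begin{enumerate}
\item[\rm(i)] For every compact interval $I$,
\[
E\int_\cO\sup_{t\in I}|\Sigma_n(t,x)-\Sigma(t,x)|\,dx=O(\kappa^n).
\]
\item[\rm(ii)] Almost surely, for almost every $x$, the function $\Sigma(\cdot,x)$ is nondecreasing, satisfies $\Sigma(t+\tau,x)=m\Sigma(t,x)$, and is locally H\"older continuous of every order below $\log(m/9)/\log(9m^3)$.
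\item[\rm(iii)] Almost surely, $\Pi(t)=m^{-t/\tau}\int_\cO\Sigma(t,x)dx$ is continuous, $\tau$-periodic, and either identically zero or strictly positive. Moreover,
\[
m^{-t/\tau}\int_0^t\|u(s)\|_4^4\,ds-\Pi(t)\to0\quad\text{a.s. and in }L^1(\Omega)\text{ as }t\to\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The It\^o formula for $\frac12u^2(t,x)$ gives the pathwise renewal equation
\[
S(t,x)-mS(t-\tau,x)=\mathcal R(t,x),\qquad t\ge0,
\]
where, suppressing $x$,
\[
\mathcal R(t)=S(0)+\tfrac12u^2(0)-\tfrac12u^2(t)+\int_0^tu(u_{xx}+f)\,ds+c\int_0^tuu_\tau^2\,dB .
\]
We claim that
\begin{equation}\label{rem}
E\int_\cO\sup_{0\le t\le n\tau}|\mathcal R(t,x)|\,dx\le C\lambda^{n/2}.
\end{equation}
Indeed, by H\"older's inequality and \eqref{global},
\[
E\int_{(k-1)\tau}^{k\tau}\int_\cO|u(u_{xx}+f)|\,dx\,ds\le C\big(m^{k/4}(4m/3)^{k/2}+m^{3k/4}\big)\le C\lambda^{k/2}.
\]
The stochastic integral obeys \eqref{rem} by Doob's inequality, because $u^2u_\tau^4\le u^6+u_\tau^6$. It remains to treat $u^2(t)$. The drift of $u^4(\cdot,x)$ is at most $C(1+u^6+u_\tau^6+u_{xx}^2)$. By BDG, the expected supremum of its martingale part is at most
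\[
CE\Big(\int_0^{n\tau}u^6u_\tau^4ds\Big)^{1/2}\le\tfrac12E\sup_{0\le t\le n\tau}u^4+CE\int_0^{n\tau}u^2u_\tau^4ds .
\]
Hence \eqref{global} gives
\begin{equation}\label{sup}
E\int_\cO\sup_{0\le t\le n\tau}u^4(t,x)\,dx\le C\lambda^n,
\end{equation}
and \eqref{rem} follows.

Since $\Sigma_n(t,x)-\Sigma_{n-1}(t,x)=m^{-n}\mathcal R(t+n\tau,x)$, we obtain (i). The errors are summable, so the convergence is also almost sure. Monotonicity and the relation $\Sigma_n(t+\tau,x)=m\Sigma_{n+1}(t,x)$ pass to the limit.

Let $1<\eta<1/\kappa$. By (i) and \eqref{sup}, for almost every $(\omega,x)$ there is a finite $C$ such that
\[
|\Sigma(t,x)-\Sigma(s,x)|\le C\eta^n\big(\kappa^n+(\lambda/m)^n|t-s|\big)
\]
for $s,t\in I$ and all large $n$. Choose $n$ so that $\lambda^{-n/2}$ is comparable to $|t-s|$. Letting $\eta\downarrow1$ gives every exponent below $\log(1/\kappa)/\log\lambda^{1/2}$, which proves (ii).

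For (iii), integrate in $x$ and take $I=[0,\tau]$. A nonnegative nondecreasing function which is multiplied by $m$ under translation by $\tau$ either vanishes identically or vanishes nowhere.
\end{proof}

Write $\Omega_+=\{\Pi>0\}$ and $\Omega_0=\{\Pi\equiv0\}$, and let $\mu(dt,dx)=d_t\Sigma(t,x)\,dx$. For an admissible cell put $\phi_Q(t,x)=\phi((t-t_0)/r^2,(x-x_0)/r)$. Theorem \ref{profile} and an integration by parts in time show that
\begin{equation}\label{W}
W_Q:=\lim_{n\to\infty}m^{-n}\iint\phi u_n^4=r_Q\,\mu(\phi_Q)\quad\text{a.s.}
\end{equation}
Clearly $W_{Q+\tau}=mW_Q$ and $\{W_Q>0\}\subset\Omega_+$.

The next lemma is the main step of the paper. It says that a cell carrying a nontrivial amount of energy starts exponential growth with a probability bounded below. The bound does not depend on the size of the cell or on the solution away from it.

\begin{lemma}\label{ignite}
For $\delta,L,R>0$ there is $p>0$, depending only on $\delta,L,R,m,K$, with the following property. Let $Q$ be admissible, let $\Gamma\in\cF_{T_Q}$ with $P(\Gamma)>0$, and compute $A_n,F_n,G_n$ under $P(\cdot\mid\Gamma)$. Then $P(W_Q\ge R\mid\Gamma)\ge p$ in each of the following cases:
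\begin{enumerate}
\item[\rm(a)] $F_0+G_0\le L$ and $A_0\ge\delta$;
\item[\rm(b)] $r_Q\iint_{\widehat Q}u^4\,dt\,dx\le L$ on $\Gamma$, and $A_2\ge\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We write $P$ for $P(\cdot\mid\Gamma)$. Constants may depend on $\delta,L,R,m,K$.

(a) For $\Lambda\ge1$ define $d\widetilde P=\exp(\Lambda B_1(4)/c-4\Lambda^2/c^2)\,dP$. By Girsanov's theorem, under $\widetilde P$ the equation for $u_1$ acquires the drift $\Lambda u_0^2$. The law of $u_0$ and the equations for $n\ge2$ are unchanged, and all moments remain finite. We now compute all expectations under $\widetilde P$. From \eqref{A} and then \eqref{G},
\begin{equation}\label{up}
A_1+D_1\le C\Lambda^{4/3},\qquad G_1+J_1\le C\Lambda^{5/3}.
\end{equation}
Testing the equation for $u_1$ against $\phi$ gives
\[
\Lambda\av{u_0^2}=\av{u_1^3-u_{1,yy}-g_1}-\widetilde E\iint\phi_su_1\le CA_1^{3/4}+C\Lambda^{5/6}.
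\]
By the Cauchy--Schwarz inequality, $\av{u_0^2}\ge A_0^2/F_0\ge\delta^2/L$. Hence there is $\varepsilon>0$ such that $A_1\ge\varepsilon\Lambda^{4/3}$ for all large $\Lambda$.

For $j\ge1$, Lemma \ref{iter} and \eqref{up} give $A_{1+j}\le C\Lambda^{4/3}m^j$ and $J_{1+j}\le C\Lambda^{5/3}(4m/3)^j$. By \eqref{D},
\[
D_{1+j}\le C\Lambda^{7/6}\lambda^{j/2}.
\]
Thus \eqref{A}, without additional drift, shows that $m^{-j}A_{1+j}\ge m^{-(j-1)}A_j-C\Lambda^{7/6}\kappa^j$. Summing,
\[
m^{-j}A_{1+j}\ge\varepsilon\Lambda^{4/3}-C\Lambda^{7/6},\qquad j\ge0 .
\]
Put $X_n=m^{-n}\iint\phi u_n^4$. We can now fix $\Lambda$, depending only on $\delta,L,R,m,K$, so that $\widetilde EX_n\ge2R$ for all $n\ge1$.

For this $\Lambda$, \eqref{F} gives $F_1\le C$. Consequently $\widetilde EX_1^{3/2}\le C$, and $F_n\le C\lambda^n$ by Lemma \ref{iter}. For $n\ge2$, drop the term $u_y^2$ in \eqref{energy}. H\"older's inequality and the It\^o isometry yield
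\[
\widetilde E\big[((X_n-X_{n-1})^+)^2\big]\le Cm^{-2n}(1+F_n+F_{n-1})\le C\kappa^{2n}.
\]
Therefore $\widetilde E\sup_{n\ge1}X_n^{3/2}\le C$. By \eqref{W} and dominated convergence,
\[
2R\le\widetilde EW_Q\le R+C\widetilde P(W_Q\ge R)^{1/3}.
\]
Finally, $P(W_Q\ge R)\ge e^{-8\Lambda^2/c^2}\widetilde P(W_Q\ge R)^2$ by the Cauchy--Schwarz inequality.

(b) We return to the measure $P$. Put $w=\zeta^2u_1$ and
\[
\Theta=\sup_{|s|\le4}\|w\|_2^2+\int_{-4}^4\|w_y\|_2^2\,ds .
\]
In the It\^o formula for $\frac12\|w\|_2^2$ we use
\begin{gather*}
\int\zeta^4u_1u_{1,yy}\,dy=-\|w_y\|_2^2+4\int\zeta^2\zeta_y^2u_1^2\,dy,\\
(2\zeta^3|\zeta_s|+4\zeta^2\zeta_y^2)u_1^2\le\tfrac12\zeta^4u_1^4+C1_{\{\zeta>0\}},\qquad |u_1g_1|\le\tfrac12u_1^4+C(1+u_0^4).
\end{gather*}
Since $\iint\zeta^4u_0^4\le L$, we obtain $\Theta\le C+C\sup_s|N(s)|$, where $N$ is a martingale with quadratic variation at most $c^2L\Theta$. By BDG, $E\Theta^3\le C+CE\Theta^{3/2}$, and so $E\Theta^3\le C$. By \eqref{sob}, $\|w\|_6^6\le\|w\|_2^4\|w_y\|_2^2$. Hence $F_1\le E\Theta^3\le C$, and \eqref{F} gives $F_2+G_2\le C$. It remains to apply (a) to the cell $Q+2\tau$, with $m^2R$ in place of $R$.
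\end{proof}

\begin{theorem}\label{singular}
Let Assumptions \ref{as1} and \ref{as2} hold.
\begin{enumerate}
\item[\rm(i)] If $P(\psi\not\equiv0)>0$, then $P(\Omega_+)>0$.
\item[\rm(ii)] Almost surely, $\mu$ is singular with respect to Lebesgue measure, and $\partial_t\Sigma(t,x)=0$ for almost every $(t,x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), choose an admissible cell with $\widehat Q\subset(-\tau,0)\times\cO$ and $A_0>0$. Since $F_0+G_0<\infty$, Lemma \ref{ignite}(a) applies with $\Gamma=\Omega$.

For (ii), let $\varrho$ be the density of the absolutely continuous part of $\mu$. Since $0\le\partial_t\Sigma\le\varrho$ almost everywhere, it suffices to prove that $\varrho=0$ on $(0,\tau)\times\cO$. Lebesgue measure is doubling for the parabolic metric, so the Lebesgue differentiation theorem holds for cells. By Fubini's theorem, for almost every $(t,x)$,
\begin{equation}\label{leb}
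r^{-3}\mu(\phi_{Q(t,x,r)})\to Z:=\varrho(t,x)\int_{\R^2}\phi<\infty\quad\text{a.s. as }r\to0 .
\end{equation}
For integers $\ell\ge1$ and large $j$, put
\[
Q_j=Q(t+j\tau,\ x,\ \ell m^{-j/4}),\qquad \xi_j=r_{Q_j}\iint_{\widehat Q_j}u^4 .
\]
By \eqref{global}, the integral of $E\xi_j$ over $(t,x)\in(0,\tau)\times\cO$ is at most $C\ell^4$. By Fatou's lemma, for almost every $(t,x)$ we have $\liminf_jE\xi_j<\infty$ for all $\ell$. Fix such a point at which \eqref{leb} also holds, and suppose that $P(Z>0)>0$.

By Lemma \ref{iter} and Fatou's lemma, there is $C_0=C_0(m,K)$ such that
\begin{equation}\label{C0}
E[W_Q\mid\Gamma]\le C_0(1+A_2)
\end{equation}
for all $Q$ and $\Gamma$ as in Lemma \ref{ignite}. Choose $\ell$ and then $R$ so that the event $\Xi=\{4C_0<\ell^4Z<R\}$ has positive probability. By \eqref{W} and \eqref{leb}, $W_{Q_j}\to\ell^4Z$ a.s. Choose $L$, and a subsequence of indices $j$, such that $P(\xi_j>L)\le P(\Xi)/2$. Put
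\[
\Gamma_j=\big\{P(\Xi\mid\cF_{T_{Q_j}})>1/2,\ \ \xi_j\le L\big\}\in\cF_{T_{Q_j}} .
\]
Along the subsequence, L\'evy's law gives $\liminf P(\Gamma_j)\ge P(\Xi)/2$ and $P(\Gamma_j\setminus\Xi)\to0$. Therefore
\begin{equation}\label{conc}
P(4C_0<W_{Q_j}<R\mid\Gamma_j)\to1 .
\end{equation}
For large $j$, \eqref{C0} now forces $A_2\ge1$ for the pair $(Q_j,\Gamma_j)$. Lemma \ref{ignite}(b) then gives $P(W_{Q_j}\ge R\mid\Gamma_j)\ge p$, with $p>0$ independent of $j$. This contradicts \eqref{conc}. Hence $Z=0$ a.s., and Fubini's theorem completes the proof.
\end{proof}

\begin{remark}
On $\Omega_+$, the function $\Sigma(\cdot,x)$ is thus nonconstant, continuous and singular for all $x$ in a set of positive measure. The $L^2$ norm of the solution also reaches exponentially large values on $\Omega_+$. Indeed, $\|u\|_4^4\le\|u\|_2^{7/2}\|u_{xx}\|_2^{1/2}$, and $\int_0^{n\tau}\|u_{xx}\|_2^2dt=o(m^{2n})$ a.s. by \eqref{global}. Theorem \ref{profile}(iii) therefore gives $\sup_{(n-1)\tau\le t\le n\tau}\|u(t)\|_2\ge m^{n/7}$ for large $n$.
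\end{remark}

\section{Kesten--Stigum-Type Theorem}

The results of Section 3 leave open what happens on $\Omega_0$. The solution might stay bounded without decaying, or grow at a smaller rate. We now exclude both possibilities, by combining Lemma \ref{ignite} with a Calder\'on--Zygmund-type decomposition of the energy.

\begin{theorem}\label{KS}
Let Assumptions \ref{as1} and \ref{as2} hold.
\begin{enumerate}
\item[\rm(i)] $1_{\Omega_0}\int_{t-\tau}^t\|u(s)\|_4^4\,ds\to0$ in probability as $t\to\infty$.
\item[\rm(ii)] If $f(0,0)\ne0$, then $P(\Omega_+)=1$.
\item[\rm(iii)] If $|f(u,v)|\le K(u^2+v^2)$, then almost surely on $\Omega_0$
\[
\|u(t)\|_2^2+\int_{t-\tau}^t\|u(s)\|_4^4\,ds=O(e^{-t}).
\]
In this case $P(\Omega_+)\le CE\big[\|\psi(0)\|_2^2+\int_{-\tau}^0\|\psi(s)\|_4^4ds\big]$, where $C=C(m,K,\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $T\ge0$, and let $\sigma$ be the measure $u^4\,dt\,dx$ restricted to $[T-\tau,T]\times\cO$, with total mass $|\sigma|$. Tile $\R^2$ by cells of radius $r_0$, and divide each cell repeatedly into eight children of half the radius. Call a cell of this grid \emph{heavy} if $r_Q\sigma(\widehat Q)>1$, and \emph{full} if $r_Q\sigma(Q)>1/15$. There are finitely many such cells, since $\sigma$ has a bounded density and bounded support.

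The minimal full cells have disjoint interiors, and every full cell contains one of them. If $Q'$ is a minimal full cell, the sum of $1/r_Q$ over the grid cells $Q\supset Q'$ is at most $2/r_{Q'}\le30\sigma(Q')$. Hence $\sum_{Q\text{ full}}1/r_Q\le30|\sigma|$. Each $\widehat Q$ is covered by a block of $5\times3$ grid cells of radius $r_Q$, centred at $Q$. If $Q$ is heavy, one cell of this block is full, and each cell lies in $15$ such blocks. Therefore
\[
\sum_{Q\text{ heavy}}1/r_Q\le450|\sigma| .
\]
Start from the grid cells of radius $r_0$ which meet the strip $[T-3\tau/4,T-\tau/4]\times\cO$, and keep replacing each heavy cell by its children. This gives an $\cF_T$-measurable family $\mathcal S$ of cells which are not heavy, which cover the strip, and which satisfy
\begin{equation}\label{pack}
\sum_{Q\in\mathcal S}1/r_Q\le C+16\sum_{Q\text{ heavy}}1/r_Q\le C(1+|\sigma|),
\end{equation}
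where $C$ depends only on $\tau$. Since $5r_0^2\le\tau/4$, every cell which can occur in $\mathcal S$ has $\widehat Q\subset[T-\tau,T]\times\R$. In particular it is admissible and $T_Q\ge T$.

Let $q_T=P(\Omega_+\mid\cF_T)$. Given $\delta>0$, take $p$ from Lemma \ref{ignite} with $L=R=1$. For each grid cell $Q$, the event
\[
\Gamma=\Big\{q_T<p,\quad Q\in\mathcal S,\quad r_Q\,E\Big[\iint_{Q+2\tau}u^4\,\Big|\,\cF_T\Big]>\delta\Big\}\in\cF_T
\]
has probability zero. Otherwise Lemma \ref{ignite}(b) would give $P(\Omega_+\mid\Gamma)\ge p$, although $q_T<p$ on $\Gamma$.

Now let $T_j=j\tau/2$ and $M_j=\int_{T_j-3\tau/4}^{T_j-\tau/4}\|u\|_4^4\,dt$. Given $0<\eta<1/6$, we sum over $\mathcal S$, use \eqref{pack}, and choose $\delta$ small. This gives $p>0$ such that, for all $j\ge1$,
\[
E[M_{j+4}\mid\cF_{T_j}]\le\eta(1+M_{j-1}+M_j+M_{j+1})\quad\text{a.s. on }\{q_{T_j}<p\}.
\]
Fix $k\ge1$, and put $\Gamma_j=\{q_{T_i}<p\text{ for all }k\le i\le j\}$ and $a_j=E[M_j1_{\Gamma_{j-4}}]$. The events $\Gamma_j$ decrease, so
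\[
a_{j+4}\le\eta(1+a_{j-1}+a_j+a_{j+1}),\qquad j\ge k .
\]
Thus $(a_j)$ is bounded and $\limsup a_j\le2\eta$. For $\varepsilon>0$ it follows that
\[
\limsup_{j\to\infty}P(\Omega_0\cap\{M_j>\varepsilon\})\le2\eta/\varepsilon+P\Big(\Omega_0\cap\bigcup_{i\ge k}\{q_{T_i}\ge p\}\Big).
\]
By L\'evy's law, $q_{T_i}\to0$ a.s. on $\Omega_0$. Letting $k\to\infty$ and then $\eta\to0$ proves (i).

(ii) Test \eqref{eq} on $[T,T+\tau]\times\cO$ against $\chi(t,x)=\sin^2(\pi(t-T)/\tau)\sin x$. This gives
\[
\iint\chi f(u,u_\tau)=\iint\big[\chi u^3-(\chi_t+\chi_{xx})u\big]-c\int_T^{T+\tau}\Big(\int_\cO\chi u_\tau^2\,dx\Big)dB .
\]
Let $T\to\infty$. We have $|f(u,v)-f(0,0)|\le C(|u|+|v|+u^2+v^2)$. So by (i), on $\Omega_0$ the left side tends in probability to $\tau f(0,0)\ne0$, and the first term on the right tends to zero. The quadratic variation of the last term also tends to zero in probability on $\Omega_0$. The term itself then does too, because a stochastic integral exceeds $\varepsilon$ in modulus, while having quadratic variation at most $\eta$, with probability at most $\eta/\varepsilon^2$. Hence $P(\Omega_0)=0$.

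(iii) Put $\beta=2m+4K^2$, $\varepsilon_0=1/(2\beta(1+e^\tau))$ and
\[
U(t)=\|u(t)\|_2^2+\beta\int_{t-\tau}^te^{s+\tau-t}\|u(s)\|_4^4\,ds .
\]
We have $2|uf|\le\frac12u^2+4K^2(u^4+u_\tau^4)$, and $\|u\|_4^4\le\|u\|_2^2\|u_x\|_2^2$ by \eqref{sob}. The drift of $e^tU(t)$ is therefore at most
\[
e^t\Big(-\tfrac12\|u_x\|_2^2+\beta(1+e^\tau)\|u\|_4^4\Big)\le-\tfrac12e^t\|u_x\|_2^2\big(1-U(t)/\varepsilon_0\big).
\]
So $e^{t-T}U(t)$, $t\ge T$, stopped when it is first at least $\varepsilon_0$, is a nonnegative supermartingale. With $\Omega_1=\{\sup_te^tU(t)<\infty\}$, the maximal inequality gives
\begin{equation}\label{small}
P(\Omega_1\mid\cF_T)\ge1-U(T)/\varepsilon_0 .
\end{equation}
By (i), $\int_{T-\tau}^TU(t)dt\to0$ a.s. on $\Omega_0$ along some sequence $T\to\infty$. As $U$ is continuous, $\liminf U(T)=0$ a.s. on $\Omega_0$ along the rationals. L\'evy's law and \eqref{small} show that $\Omega_0\subset\Omega_1$ a.s. The reverse inclusion is clear, and \eqref{small} with $T=0$ gives the bound on $P(\Omega_+)$.
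\end{proof}

\begin{corollary}
Let $f$ be as in Assumption \ref{as1}, and let Assumption \ref{as2} hold. Then every stationary solution of \eqref{eq} with continuous paths in $V$ is identically zero.
\end{corollary}

\begin{proof}
By restriction to the events $\{\sup_s\|\psi_x(s)\|_2\le k\}$, the almost sure part of Theorem \ref{profile}(iii) and Theorem \ref{KS}(i) hold for unbounded initial data. Thus $\int_{t-\tau}^t\|u\|_4^4ds$ tends to infinity on $\Omega_+$, and to zero in probability on $\Omega_0$. Its law does not depend on $t$, so it vanishes.
\end{proof}

Two examples illustrate the alternative.

\begin{example}
Take the equation of \cite[Example 3.1]{BMY} with noise intensity $5$ instead of $1$:
\[
du=(u_{xx}+u_\tau^2-u^3)\,dt+5u_\tau^2\,dB .
\]
Here $m=25/2$. For every $\tau>0$, almost every path either decays exponentially or satisfies $\int_0^t\|u\|_4^4ds\sim(25/2)^{t/\tau}\Pi(t)$ with $\Pi>0$. For small nonzero $\psi$, both outcomes have positive probability, by Theorems \ref{singular}(i) and \ref{KS}(iii).
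\end{example}

\begin{example}
Add a constant $a\ne0$, however small, to the drift of the previous equation. By Theorem \ref{KS}(ii), growth at the exact rate now occurs almost surely, from every initial datum.
\end{example}

\begin{remark}
The decay rate in \cite[Theorem 4.2]{BMY} involves the root $\epsilon_2$ of $\alpha_3=\alpha_4e^{\epsilon_2\tau}$, where $\alpha_3$ and $\alpha_4$ are the coefficients of the present and the delayed higher-order terms. For \eqref{eq} with $f=0$ these coefficients are $2$ and $c^2$, and our growth rate $\tau^{-1}\log m$ equals $-\epsilon_2$. This rate tends to infinity as the delay shrinks.
\end{remark}

We finally identify the weights of the cascade for large noise. Let
\[
\theta_k=1\cdot5\cdot9\cdots(4k-3),
\]
which is the $k$th moment of the Gamma variable $\xi$ of the introduction. A product of $n$ independent copies of $m\xi$ has $k$th moment $(\theta_km^k)^n$.

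\begin{theorem}\label{moments}
For each integer $k\ge1$ there are constants $m_k$ and $C_k$, depending only on $k$, with the following property. Let Assumptions \ref{as1} and \ref{as2} hold, with $m\ge m_k$ and $P(\psi\not\equiv0)>0$. Then
\[
\limsup_{n\to\infty}\left|m^{-k}\Big(E\int_0^{n\tau}\|u(t)\|_{4k}^{4k}\,dt\Big)^{1/n}-\theta_k\right|\le C_km^{-1/2}.
\]
\end{theorem}

\begin{proof}
The letter $b$ denotes constants depending only on $k$. The constants implied by $O(\cdot)$ may depend on everything except $n$. Let $q=8k$. The It\^o formula for $\|u\|_{q-2}^{q-2}$ and Young's inequality give
\[
E\int_{-\tau}^{n\tau}\|u\|_q^q\,dt\le bm^{q/4}E\int_{-\tau}^{(n-1)\tau}\|u\|_q^q\,dt+O(n).
\]
Fix an admissible cell and $n\ge2$. For each $y$, let $z_n$ solve
\[
dz_n=-z_n^3\,ds+c\,u_{n-1}^2\,dB_n,\qquad z_n(-4,y)=0 .
\]
The same calculation gives $E\iint z_n^q\le bm^{q/4}E\iint u_{n-1}^q$. Consequently
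\begin{equation}\label{crude}
\Big(E\iint(u_n^q+z_n^q)\Big)^{1/q}=O\big((bm^{1/4})^n\big).
\end{equation}
The difference $w=u_n-z_n$ satisfies $w_s=-(u_n^3-z_n^3)+u_{n,yy}+g_n$. Multiply by $\phi w^3$ and use $w^3(u_n^3-z_n^3)\ge w^6/4$. By Lemma \ref{iter},
\[
\av{w^6}\le C(1+J_n+A_n+A_{n-1})=O((4m/3)^n).
\]
H\"older's inequality and \eqref{crude} now give, if $m_k$ is large enough,
\begin{equation}\label{replace}
\av{|u_n^{4k}-z_n^{4k}|}=O\big((bm^{k-1/12})^n\big)=o(m^{kn}).
\end{equation}

Unlike $u_n$, the process $z_n$ is adapted to the filtration generated by $\cF_{t_0+(n-1)\tau+r^2s}$ and by $B_n$ up to time $s$. In this filtration $B_{n-1}$ and $B_n$ are independent Brownian motions. Write $z=z_n$ and $v=u_{n-1}$. For $1\le i\le k$ and $l=4(k-i)$, the drift of $z^{4i-2}v^l$ is then
\begin{align*}
&(4i-2)\big[-z^{4i}v^l+(4i-3)mz^{4i-4}v^{l+4}\big]\\
&\qquad+lz^{4i-2}\big[-v^{l+2}+(l-1)mv^{l-2}u_{n-2}^4+v^{l-1}(v_{yy}+g_{n-1})\big],
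\end{align*}
where the second line is absent if $l=0$. Integrate against $\phi$ and take expectations. By \eqref{crude} and Lemma \ref{iter}, the term containing $\phi_s$ and the term containing $v_{yy}+g_{n-1}$ are $O((bm^{k-1/4})^n)=o(m^{kn})$. Put
\[
a_n=m^{-kn}\av{u_n^{4k}},\qquad e_i=m^{-k(n-1)-i}\av{z^{4i}v^{4(k-i)}}\quad(0\le i\le k).
\]
Then $e_0=a_{n-1}$, and $e_k=a_n+o(1)$ by \eqref{replace}. After division by $m^{k(n-1)+i}$, each of the two remaining terms of the second line is a constant depending on $k$ and $i$, times $m^{-1/2}$, times a monomial of degree $4k$ in $m^{-n/4}z$, $m^{-(n-1)/4}v$ and $m^{-(n-2)/4}u_{n-2}$. Young's inequality therefore gives
\[
|e_i-(4i-3)e_{i-1}|\le bm^{-1/2}(a_n+a_{n-1}+a_{n-2})+o(1).
\]
Combining these $k$ inequalities, we obtain
\begin{equation}\label{rec}
|a_n-\theta_ka_{n-1}|\le bm^{-1/2}(a_n+a_{n-1}+a_{n-2})+o(1).
\end{equation}

Now let $a_n$ denote the sum of these quantities over a finite cover of $[0,\tau]\times\cO$ by admissible cells centred in that set. It still satisfies \eqref{rec}. Moreover $\liminf a_n>0$, by Jensen's inequality and Theorems \ref{profile}(iii) and \ref{singular}(i). For large $n$ we may thus drop the $o(1)$ in \eqref{rec}, at the cost of replacing $bm^{-1/2}$ by $\varepsilon=2bm^{-1/2}$. Enlarge $m_k$ so that $\varepsilon\le1/7$.

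Since $\liminf a_n>0$, there are arbitrarily large $n$ with $a_{n-2}\le2a_{n-1}$. For such an $n$,
\[
\frac12\le\frac{\theta_k-3\varepsilon}{1+\varepsilon}\le\frac{a_n}{a_{n-1}}\le\frac{\theta_k+3\varepsilon}{1-\varepsilon},
\]
and by induction the same bounds hold for all larger $n$. Up to constant factors, $m^{kn}a_n$ lies between $E\int_{n\tau}^{(n+1)\tau}\|u\|_{4k}^{4k}dt$ and $E\int_{(n-1)\tau}^{(n+2)\tau}\|u\|_{4k}^{4k}dt$. Summing over the periods and taking $n$th roots proves the theorem.
\end{proof}

\end{document}
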